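\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{Structural Stagnation on Discourse Sheaves\\ Can Require Exponential Timescale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In joint diffusion on a discourse sheaf, opinions $x$ update at rate $\alpha$ and restriction maps $\delta$ at rate $\beta$. Bosca and Ghrist bounded the drift of the slower variable using spectral gaps measured along the trajectory. We ask what can be guaranteed from the initial data alone, and find that the two regimes differ exponentially.

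If all maps adapt, opinions move by at most $2\sqrt{\alpha/\beta}\,\|\delta_0\|_F$ on every network. If no opinion is clamped at a nonzero value, maps move by at most $K_N\sqrt{\beta/\alpha}\,\|x_0\|$, where $N$ counts the evolving coordinates, and the best constant is $K_N=2^{\Theta(N)}$. The lower bound holds on graphs of maximum degree three with stalks of dimension at most two, even when all maps adapt. Over $\hat T$ initial relaxation times, with $\hat T$ large, the best constant independent of $N$ is $\Theta(\sqrt{\log \hat T})$. When some maps are frozen, initial data of norm at most one can produce a permanent structural change of size one at a rate ratio $\beta/\alpha$ exponentially small in the number of agents.
\end{abstract}

\section{Introduction}\label{sec:intro}

A community whose members change their minds quickly seems to have little reason to change its conventions. Each disagreement is settled by persuasion before habits of speech can respond. How quick must persuasion be for this argument to hold? Settling one disagreement may expose another, and a long succession of small adjustments may all push a convention in the same direction.

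The discourse sheaves of Hansen and Ghrist~\cite{HG} make the question precise. Agents hold private opinions and express them through linear maps, and both can evolve to reduce disagreement. Bosca and Ghrist~\cite{BG} allowed chosen opinion directions and chosen maps to stay fixed. They proved a symmetric pair of \emph{stagnation bounds}, in which the slow variable moves by an amount proportional to the ratio of the two rates. The structural bound has since been used to choose learning rates for neural networks encoded as sheaves~\cite{BG2}. Both bounds divide by an effective spectral gap, an infimum along the trajectory that can be arbitrarily small. The resulting regime thresholds therefore depend on the solution, and~\cite{BG} leaves a sharper description of them open.

This paper determines how far the dependence on the trajectory can be removed. When all maps adapt, opinions obey a square-root bound with constant $2$. When no opinion is clamped at a nonzero value, the maps obey the mirror-image bound with a constant exponential in the dimension. Our main result is that this exponential is necessary. We construct networks of $O(n)$ agents in which, at equal rates, opinions of norm $O(2^{n/2})$ permanently displace a restriction map by at least $2^{n-1}$. The examples have widely separated coefficients and take doubly exponentially many relaxation times. We prove that such a delay is unavoidable.

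The nearest results outside opinion dynamics concern lengths of gradient trajectories. For convex quadratics in dimension $d$ with condition number $\kappa$, Gupta, Balakrishnan and Ramdas~\cite{GBR} showed that the worst ratio of path length to distance from the minimizers is $\Theta(\min\{\sqrt d,\sqrt{\log\kappa}\})$. This covers diffusion on a fixed sheaf. D'Acunto and Kurdyka~\cite{DK} bounded the length of a polynomial gradient trajectory inside a ball by the radius times a constant exponential in the dimension. Such a bound does not say how far the trajectory travels, so we adapt their method to bound length by integrated energy. Our construction borrows the folding of polytopes due to Ben-Tal and Nemirovski~\cite{BN} and Kaibel and Pashkovich~\cite{KP}, and an encoding of computations by sheaves like that of~\cite{BG2}.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:upper} proves the upper bounds, Section~\ref{sec:lower} gives the construction, and Section~\ref{sec:thresholds} derives the regime thresholds. Two technical lemmas are proved in the appendices.

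\section{Preliminaries: Joint Diffusion and Its Scaling}\label{sec:prelim}

\subsection{The Constrained Joint Dynamics}

A discourse sheaf $\F$ on a finite simple graph consists of finite-dimensional Euclidean stalks $\F(v)$ and $\F(e)$, and a linear map $\F_{v\unlhd e}:\F(v)\to\F(e)$ for each incidence. For opinions $x=(x_v)$, the discrepancy on an oriented edge $e=v'\to v$ is
\[
(\delta x)_e=\F_{v\unlhd e}\,x_v-\F_{v'\unlhd e}\,x_{v'}.
\]
We identify the collection of maps with $\delta$, so that $\|\delta\|_F^2=\sum\|\F_{v\unlhd e}\|_F^2$.

Following~\cite{BG}, each vertex stalk splits orthogonally into stubborn and free directions. We write $x=u+y$, with $u$ clamped and $y$ free. Each restriction map is either adapting or frozen. For rates $\alpha,\beta>0$, the dynamics are
\begin{equation}\label{eq:joint}
\frac{dy}{dt}=-\alpha\,P_{\mathcal Q}(\delta^T\delta x),\qquad
\frac{d\delta}{dt}=-\beta\,\Pi_{\mathcal M}(\delta x\,x^T),
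\end{equation}
where $P_{\mathcal Q}$ projects onto the free directions and $\Pi_{\mathcal M}$ onto the blocks of the adapting maps. Throughout, $N$ is the number of evolving scalar coordinates.

\begin{definition}
The system is \emph{unforced} if $u=0$, and \emph{fully adaptive} if no map is frozen.
\end{definition}

The original joint dynamics of~\cite{HG} have both properties. The structural stagnation bound~\cite[Proposition 6.1]{BG} reads
\[
\|\delta(T)-\delta_0\|_F\le\frac{\beta\,\|\delta_0x_0\|\,\sup_{t\le T}\|x\|}{\alpha\,\lambda_{\rm eff}},
\qquad
\lambda_{\rm eff}=\inf_{t\le T}\frac{\|P_{\mathcal Q}\delta^T\delta x\|^2}{\|\delta x\|^2},
\]
provided $\lambda_{\rm eff}>0$. The opinion bound~\cite[Proposition 6.3]{BG} has the same form with the roles exchanged.

\subsection{Reduction to Unit Rates}

The substitution
\begin{equation}\label{eq:scale}
\hat x=\sqrt\beta\,x,\qquad \hat\delta=\sqrt\alpha\,\delta
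\end{equation}
is a bijection between solutions with rates $(\alpha,\beta)$ and solutions with $\alpha=\beta=1$. It preserves the \emph{initial relaxation time}
\[
t_0=\frac{\|x_0\|^2}{\alpha\|\delta_0x_0\|^2}.
\]
We assume $\delta_0x_0\neq0$, since otherwise nothing moves. At unit rates, \eqref{eq:joint} is the Euclidean gradient flow on $\R^N$ of $\Psi=\frac12\|\delta x\|^2$, a polynomial of degree at most four. A trajectory has length at most $\sqrt{t\Psi(0)}$ on $[0,t]$, so it exists for all $t\ge0$.

\begin{example}[A single edge]\label{ex:edge}
Take one edge with scalar stalks, opinions $(r,0)$, maps $(r,0)$, unit rates and no constraints, where $r>0$. The nonzero opinion and map both equal $r(1+2r^2t)^{-1/2}$ and tend to zero. By~\eqref{eq:scale}, at arbitrary rates the limiting displacements can thus equal $\sqrt{\alpha/\beta}\,\|\delta_0\|_F$ for opinions and $\sqrt{\beta/\alpha}\,\|x_0\|$ for maps. These are the natural scales for bounds without spectral gaps.

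If both opinions are clamped instead, the nonzero map decays to zero whatever $\alpha$ is. If both maps are frozen, the nonzero opinion decays to zero whatever $\beta$ is. The hypotheses in the next section therefore cannot simply be dropped.
\end{example}

\section{Stagnation Without Spectral Gaps}\label{sec:upper}

\subsection{Fast Structure}

Opinions are controlled by the conservation law of Hansen and Ghrist~\cite{HG} (see also~\cite[Proposition 5.4]{BG}), applied to the free directions at each vertex.

\begin{proposition}[Uniform opinion stagnation]\label{prop:opinion}
Every fully adaptive system, with any stubborn directions, satisfies
\[
\|x(t)-x_0\|\le2\sqrt{\alpha/\beta}\,\|\delta_0\|_F\qquad(t\ge0).
\]
\end{proposition}

\begin{proof}
Take unit rates and fix a vertex. Let $y$ be its free opinion, and let $D$ be the stack of its restriction maps, restricted to the free directions. Let $r$ be the vector of incident discrepancies, with edges oriented toward the vertex. Then $\dot y=-D^Tr$ and $\dot D=-ry^T$, so
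\begin{equation}\label{eq:cons}
yy^T-y_0y_0^T=D^TD-D_0^TD_0.
\end{equation}
We claim that $\|y-y_0\|\le\|D\|_F+\|D_0\|_F$.

The left side of~\eqref{eq:cons} has nuclear norm $\|y-y_0\|\,\|y+y_0\|$. If $\langle y,y_0\rangle\ge0$, this is at least $\|y-y_0\|^2$. The right side has nuclear norm at most $\|D\|_F^2+\|D_0\|_F^2$, and the claim follows.

If $\langle y,y_0\rangle<0$, the inner product vanished at an earlier time. Evaluating the quadratic forms in~\eqref{eq:cons} on $y_0$ at that time gives $\|y_0\|^4\le\|D_0y_0\|^2$, so $\|y_0\|\le\|D_0\|_F$. The trace of~\eqref{eq:cons} then gives $\|y\|\le\|D\|_F$ at all times, and the claim follows again.

Taking the $\ell^2$ norm over vertices yields $\|x(t)-x_0\|\le\|\delta(t)\|_F+\|\delta_0\|_F$. Finally, $\frac{d}{dt}\|\delta\|_F^2=-2\|\delta x\|^2\le0$.
\end{proof}

\subsection{Fast Opinions}

This argument has no mirror image. The matrix $yy^T$ determines $y$ up to sign, whereas $D^TD$ leaves $D$ free to rotate. For the maps we use a different resource: in an unforced system, disagreement steadily consumes $\|x\|^2$.

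\begin{theorem}[Uniform structural stagnation]\label{thm:upper}
There is an absolute constant $C_1\ge1$ such that every unforced system, with any set of frozen maps, satisfies
\[
\|\delta(t)-\delta_0\|_F\le\sqrt{\beta/\alpha}\;\|x_0\|\,
\min\Bigl\{C_1^N,\ \sqrt{\log(1+t/t_0)}\Bigr\}\qquad(t\ge0).
\]
\end{theorem}

The logarithmic term comes from a time-weighted energy estimate familiar from convex gradient flows~\cite{Brezis}. The other term comes from the following general inequality, proved in \S\ref{ssec:length}.

\begin{proposition}[Length from integrated energy]\label{prop:length}
Let $f$ be a nonnegative polynomial of degree at most four on $\R^N$, and let $\dot\zeta=-\nabla f(\zeta)$ on $[0,T]$. Then, for an absolute constant $C_1\geq1$,
\[
\int_0^T\|\dot\zeta\|\,dt\le C_1^N\Bigl(\int_0^Tf(\zeta)\,dt\Bigr)^{1/2}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
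Take unit rates, and let $\zeta(t)\in\R^N$ be the state. Since $u=0$, we have $\frac{d}{dt}\|x\|^2=-4\Psi$, and hence $\int_0^\infty\Psi\,dt\le\frac14\|x_0\|^2$. Proposition~\ref{prop:length} gives the first bound. For the second, use $\dot\Psi=-\|\dot\zeta\|^2$ and integrate by parts:
\[
\int_0^T(t+t_0)\|\dot\zeta\|^2\,dt\le t_0\Psi(0)+\int_0^T\Psi\,dt\le\|x_0\|^2.
\]
By Cauchy--Schwarz, the length on $[0,T]$ is at most $\|x_0\|\sqrt{\log(1+T/t_0)}$.
\end{proof}

\subsection{Length from Integrated Energy}\label{ssec:length}

Say that a semialgebraic set has \emph{complexity at most $d$}, where $d\ge2$, if it is a Boolean combination of sign conditions on at most $d$ polynomials of degree at most $d$. We use two consequences of effective quantifier elimination~\cite[Theorem 14.16]{BPR}. Both are uniform in the real coefficients.
\begin{itemize}
\item[(Q1)] The image of a closed ball in $\R^N$ under a polynomial map to $\R^4$ of degree at most six has complexity $2^{O(N)}$.
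\item[(Q2)] A set defined by a fixed first-order formula, in a bounded number of variables, from sets of complexity at most $d$ has complexity $d^{O(1)}$.
\end{itemize}

The next lemma says that an algebraic function cannot imitate a logarithm for long. Its proof is in Appendix~\ref{app:algebraic}.

\begin{lemma}[Slow variation]\label{lem:slow}
Let $\varphi$ be a real function on a subset of $(0,\infty)$ whose graph has complexity at most $d$. There is $M=d^{O(1)}$ such that, for every $\mu>0$,
\[
\int|\varphi'|\,ds\le M(\sup\varphi-\inf\varphi),\qquad
\int_{\{s|\varphi'(s)|\le\mu\}}|\varphi'|\,ds\le M\mu.
\]
\end{lemma}

As in~\cite{DK}, we compare the trajectory with a \emph{talweg}, a curve that minimizes the gradient norm on each level set.

\begin{proof}[Proof of Proposition~\ref{prop:length}]
Let $\Lambda$ be the length and let $J=\int_0^Tf(\zeta)\,dt$. We may assume $\Lambda>0$. Then $f$ strictly decreases along the trajectory, which we parametrize as $\zeta_s$ by the value $s=f\in(s_1,s_0)$. Put $h(s)=s/\|\nabla f(\zeta_s)\|$. Then
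\[
\Lambda=\int h\,\frac{ds}{s},\qquad J=\int h^2\,\frac{ds}{s}.
\]

The trajectory lies in the closed ball $\mathcal B$ of radius $\Lambda$ about its initial point. Let $X_s$ be the nonempty compact set of minimizers of $\|\nabla f\|$ on $\mathcal B\cap\{f=s\}$. Almost every linear functional has a unique minimizer on a given compact set. By Fubini's theorem, some functional $\omega$ has a unique minimizer $\gamma(s)$ on $X_s$ for almost every $s$. By semialgebraicity, there are only finitely many exceptions.

Consider the image of $\mathcal B$ under $(f,\|\nabla f\|^2,\omega,\zeta_i)$. One obtains $\gamma_i(s)$ by fixing the first coordinate at $s$, minimizing the next two lexicographically, and reading off the fourth when it is unique. By (Q1) and (Q2), the graph of $\gamma_i$ has complexity $2^{O(N)}$. Thus Lemma~\ref{lem:slow} applies to every $\gamma_i$ with a common $M=2^{O(N)}$.

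Differentiating $f(\gamma(s))=s$ gives, for all but finitely many $s$,
\[
1\le\|\nabla f(\gamma(s))\|\,\|\gamma'(s)\|\le\|\nabla f(\zeta_s)\|\,\|\gamma'(s)\|.
\]
Hence $h\le\sum_is|\gamma_i'|$. For any $\lambda>0$ it follows that
\[
h\le\frac{h^2}{\lambda}+\min\{h,\lambda\}\le\frac{h^2}{\lambda}+\sum_i\min\{s|\gamma_i'|,\lambda\}.
\]
Integrate against $ds/s$. Where $s|\gamma_i'|\le\mu$, use the second bound of Lemma~\ref{lem:slow}. Elsewhere use $\lambda\le(\lambda/\mu)s|\gamma_i'|$ and the first bound. The result is
\[
\Lambda\le\frac J\lambda+NM\mu+2NM\Lambda\,\frac\lambda\mu.
\]
With $\mu=\Lambda/(4NM)$ and $\lambda=\mu/(8NM)$, the last two terms sum to $\Lambda/2$. Therefore $\Lambda\le8NM\sqrt J$.
\end{proof}

\section{An Exponential Lower Bound}\label{sec:lower}

The factor $C_1^N$ came from a general argument about quartic polynomials. One might expect it to shrink for a sheaf energy, which is a sparse sum of squares with each map confined to one edge. It remains exponential.

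\begin{theorem}[Exponential structural drift]\label{thm:lower}
There is an absolute constant $C_2$ with the following property. For every sufficiently large $n$ there is a discourse sheaf on a connected graph with $O(n)$ vertices and maximum degree three, with vertex stalks $\R$ or $\R^2$, edge stalks $\R$ and no stubborn directions, together with a unit-rate trajectory and a time $T$, such that
\[
\|x_0\|\le C_2\,2^{n/2},\qquad \log(1+T/t_0)\le3\cdot2^n,\qquad
\|\delta(t)-\delta_0\|_F\ge2^{n-1}\quad\text{for all }t\ge T.
\]
Moreover, either one of the following can be arranged:
\begin{enumerate}
\item[(a)] some maps are frozen, and $\|\delta_0\|_F\le C_2$;
\item[(b)] the system is fully adaptive.
\end{enumerate}
\end{theorem}

In Example~\ref{ex:edge}, moving a map by $r$ consumes $r^2$ units of $\|x\|^2$. At that price a single move of size $2^n$ costs $4^n$, while $2^n$ separate unit moves cost only $2^n$. The task is to make $O(n)$ agents carry out $2^n$ such moves, all in the same direction. We encode the moves in a polytope, find a gradient flow that follows them, and realize that flow by a sheaf.

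\subsection{A Folded Polytope}

Let $Z_0=\{0\}$, and for $n\ge1$ let $Z_n$ be the set of odd integers $j$ with $|j|<2^n$.

\begin{lemma}[Folded exponential curve]\label{lem:polytope}
There is a compact polytope $\mathcal P_n=\{\theta\in\R^{2n}:m_i(\theta)\ge0,\ 1\le i\le4n\}$, with the $m_i$ affine and simultaneously positive somewhere, and there are affine functions $a,c,w$, such that:
\begin{enumerate}
\item for each $j\in Z_n$, some point of $\mathcal P_n$ has $(a,c,w)=(e^{-j},e^j,j)$;
\item on $\mathcal P_n$ we have $a,c>0$, $ac\ge1$, and $|w+\log a|\le2(ac-1)$;
\item the functions $a,c,w,m_i$ are all computed from $1,\theta_1,\dots,\theta_{2n}$ by $O(n)$ gates, each forming a linear combination of two earlier values.
\end{enumerate}
\end{lemma}

On the pair $(a,c)$, the construction is the reflection technique of~\cite{BN,KP} with a hyperbola in place of a circle. A second, coupled reflection makes $w$ record the position along the hyperbola.

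\begin{proof}
Start with a point, on which $(a_0,c_0,w_0)=(1,1,0)$. At step $k\geq1$, put $b=2^{k-1}$ and
\[
(\bar a,\bar c,\bar w)=(e^{b}a_{k-1},\ e^{-b}c_{k-1},\ w_{k-1}-b).
\]
Introduce two new coordinates $p,\tilde p$, and define $q=\bar a-\bar c-p$ and $\tilde q=-2\bar w-\tilde p$. Impose the four inequalities
\[
0\le\tilde p\le p,\qquad 0\le\tilde q\le q,
\]
and set
\[
a_k=\bar a-p=\bar c+q,\qquad c_k=\bar c+p=\bar a-q,\qquad w_k=\bar w+\tilde p=-\bar w-\tilde q.
\]
Compactness and (3) are immediate. Suppose the previous polytope has a strictly feasible point with $a_{k-1}=c_{k-1}=r\ge1$ and $w_{k-1}=0$. The choice $p=q=r\sinh b$ and $\tilde p=\tilde q=b$ extends it to a point of the same kind. This proves strict feasibility.

The set $Z_{k-1}-b$ is the negative half of $Z_k$. Over a point with $(\bar a,\bar c,\bar w)=(e^{j},e^{-j},-j)$ and $j\geq1$, both $p=\tilde p=0$ and $q=\tilde q=0$ are feasible, because $\sinh j\ge j$. This proves (1).

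The pair $(a_k,c_k)$ lies on the segment from $(\bar a,\bar c)$ to $(\bar c,\bar a)$. By induction it lies in the convex hull of $\{(e^{-j},e^j):j\in Z_k\}$. Consequently $a_k,c_k>0$ and $a_kc_k\ge1$, and at every step
\[
p+q=\bar a-\bar c\ge2\sinh1>2.
\]
We also have $a_kc_k=\bar a\bar c+pq=a_{k-1}c_{k-1}+pq$. We show by induction that
\begin{equation}\label{eq:error}
\bigl|w_k-\tfrac12\log(c_k/a_k)\bigr|\le\tfrac32(a_kc_k-1).
\end{equation}
Passing from $(a_{k-1},c_{k-1},w_{k-1})$ to $(\bar a,\bar c,\bar w)$ changes neither side. Exchanging $(p,\tilde p)$ with $(q,\tilde q)$ swaps $a_k$ with $c_k$ and negates $w_k$, so we may assume $p\le q$. Then $a_k\ge q\ge1$ and $p\le pq$. Therefore both $w_k-\bar w=\tilde p$ and
\[
\tfrac12\log\frac{c_k}{a_k}-\tfrac12\log\frac{\bar c}{\bar a}
=\tfrac12\log\Bigl(1+\frac{pq}{\bar a\bar c}\Bigr)+\log\Bigl(1+\frac p{a_k}\Bigr)
\]
lie in $[0,\frac32pq]$. This proves~\eqref{eq:error}. Adding $\frac12\log(ac)\le\frac12(ac-1)$ gives (2) for $(a,c,w)=(a_n,c_n,w_n)$.
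\end{proof}

\subsection{Descent in a Metric of Ratios}

On a scalar edge in agreement, an adapting map equals the ratio of the neighbor's expressed value to the agent's own opinion. Changing that ratio requires moving the map. This suggests measuring motion in the polytope through ratios. Let $\Omega=\{\theta:\text{all }m_i>0\}$, and for $\eta>0$ define
\[
\rho(\theta)=\Bigl(w,\ \sqrt\eta\,\frac c{m_1},\ \dots,\ \sqrt\eta\,\frac c{m_{4n}}\Bigr),\qquad
g=\|d\rho\|^2=dw^2+\eta\sum_i\bigl(d(c/m_i)\bigr)^2.
\]
The sum over $i$ is positive definite. Indeed, if it vanishes on a vector $\xi$, then $dm_i(\xi)/m_i=dc(\xi)/c$ for every $i$. One of the rays in the directions $\pm\xi$ then stays in $\mathcal P_n$, which forces $\xi=0$. Thus $g$ is a Riemannian metric on $\Omega$.

\begin{proposition}[Steady drift]\label{prop:drift}
Let $n\ge1$, $L=2^n$ and $H=10^{10}$. For sufficiently small $\eta$, there is a solution $\theta:[0,\tau_*]\to\Omega$ of $\dot\theta=-\operatorname{grad}_g\log a$ along which
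\[
\tau_*\le200HL,\qquad w(\tau_*)-w(0)\ge L-200,\qquad \frac{a(0)}{a(\tau_*)}\le100e^{L},
\]
and $\|\rho(\theta(0))\|\le21\sqrt H$.
\end{proposition}

The key is that $c\,(g-dw^2)$ is a Hessian. As for Hessian Riemannian flows~\cite{ABB}, the equation can then be integrated to show that the current point minimizes an explicit convex function. Comparison with the points in Lemma~\ref{lem:polytope}(1) locates that minimizer.

\begin{proof}
Define $B=\frac\eta6\sum_ic^3/m_i^2$. Since $c$ and $m_i$ are affine,
\[
\nabla^2\Bigl(\frac{c^3}{m_i^2}\Bigr)=6c\Bigl(\frac{dc}{m_i}-\frac{c\,dm_i}{m_i^2}\Bigr)^2,
\qquad\text{so}\qquad \nabla^2B=c\,(g-dw^2).
\]
Thus $B$ is positive and strictly convex on $\Omega$, and it tends to infinity at the boundary. For each $j\in Z_n$, use Lemma~\ref{lem:polytope}(1) and the density of $\Omega$ in $\mathcal P_n$ to choose $\theta^j\in\Omega$ with
\[
a(\theta^j)\le3e^{-j-1},\qquad c(\theta^j)\le3e^{j-1},\qquad |w(\theta^j)-j|\le1.
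\]
Take $\eta$ small enough that $B(\theta^j)\le H$ for all $j$. Start the flow at the minimizer of $B+Ha+Hc$. Along the flow,
\begin{equation}\label{eq:diss}
-\dot a/a=\|\dot\rho\|^2\ge\dot w^2.
\end{equation}
Since $\log a$ is bounded on $\mathcal P_n$, the vector $\rho$ stays bounded on bounded time intervals. The solution therefore stays away from $\partial\Omega$ on such intervals and exists for all $\tau\ge0$.

\emph{The minimization property.} Multiplying the equation $g(\dot\theta,\cdot)=-da/a$ by $c$ gives
\[
\frac{d}{d\tau}\nabla B(\theta)+\frac ca\,\nabla a+c\dot w\,\nabla w=0.
\]
Define $\sigma(\tau)$ and $\kappa(\tau)$ by
\[
He^{2\sigma}=H+\int_0^\tau\frac ca,\qquad He^\sigma\kappa=\int_0^\tau c\dot w.
\]
The gradients of $a,c,w$ are constant, so integration yields
\[
\nabla B(\theta)+He^{2\sigma}\nabla a+H\nabla c+He^\sigma\kappa\nabla w=0.
\]
Hence, for each fixed $\tau$, the point $\theta(\tau)$ minimizes the convex function
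\begin{equation}\label{eq:convex}
\frac{B}{He^\sigma}+e^\sigma a+e^{-\sigma}c+\kappa(w-\sigma)
\end{equation}
on $\Omega$. The function $\sigma$ increases from $0$. While $\sigma\le L$, there is $j\in Z_n$ with $|j-\sigma|\le1$, and the value of~\eqref{eq:convex} at $\theta^j$ is at most $7+2|\kappa|$.

Along the trajectory, put $Y=e^\sigma a+e^{-\sigma}c$. Since $ac\ge1$, both summands lie in $[1/Y,Y]$. Also $ac\le Y^2/4$. Lemma~\ref{lem:polytope}(2) gives
\begin{equation}\label{eq:track}
|w-\sigma|\le2(ac-1)+|\log(e^\sigma a)|\le\tfrac12Y^2-2+\log Y\le Y^2-2.
\end{equation}
Comparing the values of~\eqref{eq:convex} at $\theta(\tau)$ and $\theta^j$, we obtain
\begin{equation}\label{eq:boot}
\frac B{He^\sigma}+Y\le7+|\kappa|Y^2\qquad\text{while }\sigma\le L.
\end{equation}
In particular $Y(0)\le7$ and $B(\theta(0))\le7H$.

\emph{The bootstrap.} Suppose that $Y\le10$ and $\sigma\le L$ on $[0,\tau]$. On this interval $c\le25/a$, $c\le10e^\sigma$, $1/a\le10e^\sigma$, and
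\begin{equation}\label{eq:speed}
\dot\sigma=\frac1{2H}\,\frac{e^{-\sigma}c}{e^\sigma a}\ge\frac1{200H}.
\end{equation}
By~\eqref{eq:diss} and~\eqref{eq:speed},
\[
\int_0^\tau c\dot w^2\le25\int_0^\tau\frac{-\dot a}{a^2}\le250e^{\sigma(\tau)},\qquad
\int_0^\tau c\le2000H\int_0^\tau e^\sigma\dot\sigma\le2000He^{\sigma(\tau)}.
\]
Since $|\dot w|\le\frac12\sqrt H\,\dot w^2+\frac1{2\sqrt H}$, it follows that $|\kappa(\tau)|\le1125/\sqrt H<1/50$. Then~\eqref{eq:boot} gives $Y(\tau)<9$. By continuity, $Y<10$ as long as $\sigma\le L$.

By~\eqref{eq:speed}, $\sigma$ reaches $L$ at a time $\tau_*\le200HL$. The bound on $w$ follows from~\eqref{eq:track}, and the bound on $a$ from $e^\sigma a\in[1/10,10]$. At time zero, $\|\rho\|^2=w^2+6B/c\le10^4+420H\le441H$.
\end{proof}

\subsection{Realization by a Discourse Sheaf}\label{ssec:sheaf}

Fix $\eta\le1/n$ as in Proposition~\ref{prop:drift}, and let $\nu,\varepsilon>0$ be small parameters. We turn the circuit of Lemma~\ref{lem:polytope}(3) into a sheaf. Unless stated otherwise, stalks are $\R$ and maps are frozen at $1$.
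\begin{itemize}
\item \emph{Wires.} Each input and each gate output is represented by a path. Its first vertex is the \emph{head}. Each later vertex is a \emph{port}, used for just one of the attachments below.
\item \emph{Gates.} A gate with coefficients $\lambda_1,\lambda_2$ is a vertex with stalk $\R^2$. It is joined to a port of each argument by the corresponding coordinate projection, and to the head of its output wire by $[\lambda_1\ \lambda_2]$.
\item \emph{Source.} A vertex $o$ is joined to the head of the wire for the input $1$. The map at $o$ is $\nu$.
\item \emph{Ratio edges.} A port of $1$, with adapting map $\rho_0$, is joined to a port of $w$. For each $i$, a port of $m_i$, with adapting map $\rho_i$, is joined to a port of $c$, with frozen map $\sqrt\eta$.
\item \emph{Leak.} A port of $a$, with map $\varepsilon/\nu$, is joined to a leaf whose map and opinion are zero. The leaf never moves, and we omit its coordinate.
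\end{itemize}
The graph is simple and connected, with $O(n)$ vertices and maximum degree three. Finally, multiply all maps on wire, gate and source edges by one positive constant, so that their total Frobenius norm is at most $1$. This does not change which states have zero discrepancy on those edges.

Let $\zeta$ denote the evolving coordinates, and let $R(\zeta)$ be the vector of discrepancies on all edges except the leak. Writing $x_a$ for the opinion at the port of the leak, we have
\[
\Psi=\tfrac12\|R\|^2+\varepsilon^2V,\qquad V=\tfrac12(x_a/\nu)^2.
\]

\begin{lemma}[Reduced dynamics]\label{lem:reduced}
An open subset $\mathcal N$ of $R^{-1}(0)$ is a manifold parametrized by $(z,\theta)\in(0,\infty)\times\Omega$, as follows: $x_o=z$, the wire of each function $\phi$ holds $\nu z\phi(\theta)$, and the adapting maps equal $\rho(\theta)$. On $\mathcal N$ we have $V=\frac12z^2a(\theta)^2$, and the induced metric is
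\begin{equation}\label{eq:metric}
dz^2+g+\nu^2g_1,
\end{equation}
where $g_1$ is smooth and independent of $\nu$.

Fix $\nu$, and let $\bar\zeta:[0,s_*]\to\mathcal N$ be a gradient descent trajectory of $V|_{\mathcal N}$. As $\varepsilon\to0$, the unit-rate solution of~\eqref{eq:joint} starting at $\bar\zeta(0)$ satisfies $\zeta(s/\varepsilon^2)\to\bar\zeta(s)$ uniformly on $[0,s_*]$.
\end{lemma}

\begin{proof}
Order the edges along the circuit, with the ratio edges last. Each equation of $R=0$ then determines one new coordinate: a wire opinion, a coordinate of a gate, or an adapting map. The coefficient of that coordinate is nonzero; on a ratio edge it is $\pm\nu z$ or $\pm\nu zm_i$. Only $x_o$ and the heads of the wires $\theta_1,\dots,\theta_{2n}$ remain free. This gives the parametrization, and shows that $DR$ is surjective on $\mathcal N$. Every opinion other than $x_o$ is $\nu$ times a fixed function of $(z,\theta)$, which gives~\eqref{eq:metric}.

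In the time $s=\varepsilon^2t$, with $f=R(\zeta)/\varepsilon^2$, the dynamics read
\[
\zeta'=-DR^Tf-\nabla V,\qquad \varepsilon^2f'=-DR\,DR^Tf-DR\,\nabla V,\qquad f(0)=0.
\]
The matrix $DR\,DR^T$ is positive definite near $\mathcal N$, so Lemma~\ref{lem:tikhonov} applies. The limiting vector field is the orthogonal projection of $-\nabla V$ onto $\ker DR$. On $\mathcal N$ this is the negative gradient of $V|_{\mathcal N}$.
\end{proof}

\subsection{Releasing the Frozen Maps}

Over a bounded time interval, a frozen map can be imitated by an intermediary who holds a very small opinion and uses very large adapting maps.

\begin{lemma}[Relays]\label{lem:relay}
Fix a unit-rate trajectory of a system without stubborn directions, and a time $T$. For each frozen incidence $(v,e)$, insert a relay vertex that replaces $v$ as an endpoint of $e$ and is joined to $v$ by a new edge. Give both new cells the stalk $\F(e)$.

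The fully adaptive system on the new graph has a family of solutions with the same initial energy and the same initial opinions at the original vertices, along which the following limits hold uniformly on $[0,T]$. The original opinions and the originally adapting maps converge to the given trajectory, and the relay opinions converge to zero.
\end{lemma}

\begin{proof}
Let $\Phi$ be the frozen map at $(v,e)$, and let $\epsilon>0$ index the family. Write the relay's opinion as $\epsilon p$. Write the maps from $v$ to the new edge, from the relay to the new edge, and from the relay to $e$, respectively, as
\[
\epsilon^{-1}\Phi+E_1,\qquad\epsilon^{-2}I+E_2,\qquad\epsilon^{-1}I+E_3.
\]
Start with $E_1=E_2=E_3=0$ and $p=\Phi x_v$, and keep all other initial data. The new edge then has zero discrepancy, and the discrepancy on $e$ is unchanged.

Write the discrepancy on the new edge, oriented toward $v$, as $\epsilon f$. Thus
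\begin{equation}\label{eq:relay}
\epsilon^2f=(\Phi+\epsilon E_1)x_v-(I+\epsilon^2E_2)p.
\end{equation}
This expresses $p$ smoothly in terms of the other variables near $\epsilon=0$, where $p=\Phi x_v$. Let $r$ be the discrepancy on $e$, oriented toward the relay. The relay contributes $(I+\epsilon E_3)p$ to $r$, so at $\epsilon=0$ the function $r$ is the original discrepancy. The new edge contributes $-(\Phi+\epsilon E_1)^Tf$ to $\dot x_v$, and
\begin{gather*}
\dot E_1=-\epsilon fx_v^T,\qquad\dot E_2=\epsilon^2fp^T,\qquad\dot E_3=-\epsilon rp^T,\\
\epsilon^2\dot p=(I+\epsilon^2E_2)^Tf-(I+\epsilon E_3)^Tr.
\end{gather*}
Differentiating~\eqref{eq:relay} gives $\epsilon^4\dot f=-f+r+O(\epsilon)$, with a smooth right side. Apply Lemma~\ref{lem:tikhonov} to all the variables $f$ at once. In the limit $f=r$, each $E_i$ stays zero, and the contribution to $\dot x_v$ is $-\Phi^Tr$. These are the original equations. The variables $f$ and $p$ stay bounded, so $\epsilon p\to0$.
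\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the sheaf of \S\ref{ssec:sheaf}. Let $N_*=O(n)$ be the number of evolving coordinates after relays are inserted. It does not depend on the small parameters, and it bounds $N$ for both versions of the system. With $L$ and $\tau_*$ from Proposition~\ref{prop:drift}, set
\[
z_*=\tfrac12C_1^{-N_*},\qquad z_0=\sqrt{2\tau_*+z_*^2}=O(2^{n/2}).
\]

First put $\nu=0$ in the metric~\eqref{eq:metric}. Gradient descent of $\frac12z^2a^2$ becomes
\[
z'=-za^2,\qquad\theta'=-z^2a^2\operatorname{grad}_g\log a.
\]
Start at $(z_0,\theta(0))$ and change time by $d\tau=z^2a^2\,ds$. Then $\theta$ follows the trajectory of Proposition~\ref{prop:drift}, and $z^2=z_0^2-2\tau$. The solution reaches $(z_*,\theta(\tau_*))$ at the time
\[
s_*=\int_0^{\tau_*}\frac{d\tau}{(z_0^2-2\tau)\,a^2}\le\frac{\log(z_0/z_*)}{a(\tau_*)^2}.
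\]
By then the map $\rho_0=w$ has increased by at least $L-200$.

The reduced vector field depends smoothly on $\nu$, and $\|x\|=z+O(\nu)$ on compact sets of $(z,\theta)$. Choose $\nu$ small, and then choose $\varepsilon\le\nu$ small using Lemma~\ref{lem:reduced}. With $T=s_*/\varepsilon^2$, we obtain a solution of~\eqref{eq:joint} satisfying
\begin{equation}\label{eq:final}
z_0\le\|x_0\|<2z_0,\qquad\|x(T)\|<2z_*,\qquad\rho_0(T)-\rho_0(0)>L-201.
\end{equation}
Its initial maps satisfy
\[
\|\delta_0\|_F^2\le1+(1+4n\eta)+(\varepsilon/\nu)^2+441H\le7+441H,
\]
as (a) requires. For (b), apply Lemma~\ref{lem:relay} to this solution on $[0,T]$, with the approximation close enough to retain~\eqref{eq:final}. Relays preserve the bounds on degrees and stalk dimensions.

In either case $\|\delta_0x_0\|=\varepsilon z_0a(0)$, so
\[
T/t_0\le s_*a(0)^2\le10^4e^{2L}\log(z_0/z_*)=O(ne^{2L}).
\]
Hence $\log(1+T/t_0)\le3L$ for large $n$. Finally, apply Theorem~\ref{thm:upper} from time $T$ onward. It bounds all later displacement by $C_1^{N_*}\|x(T)\|\le1$. For large $n$ and all $t\ge T$, we conclude that $\|\delta(t)-\delta_0\|_F\ge L-202\ge2^{n-1}$.
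\end{proof}

\begin{remark}[Relation to the conservation law]
In case (b), the identity~\eqref{eq:cons} holds at every vertex, so each Gram matrix $D^TD$ changes by at most $\|x_0\|^2$ in operator norm. The conservation law of~\cite{HG,BG} is thus compatible with a structural displacement exponentially larger than $\|x_0\|$.
\end{remark}

\section{Regime Thresholds}\label{sec:thresholds}

We now combine the bounds. Let $K(N,\hat T)$ be the supremum of
\[
\frac{\|\delta(t)-\delta_0\|_F}{\sqrt{\beta/\alpha}\,\|x_0\|}
\]
over unforced systems with at most $N$ evolving coordinates, all rates and initial data, and all times $t\le\hat Tt_0$.

\begin{corollary}[Optimal stagnation constant]\label{cor:constant}
There is an absolute constant $C_3$ such that, for all sufficiently large $N$ and $\hat T$, including $\hat T=\infty$,
\[
\frac1{C_3}\min\Bigl\{2^{N/C_3},\sqrt{\log(1+\hat T)}\Bigr\}\le K(N,\hat T)\le\min\Bigl\{C_1^N,\sqrt{\log(1+\hat T)}\Bigr\}.
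\]
The same bounds hold if the supremum is restricted to fully adaptive systems without stubborn directions.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. The system in Theorem~\ref{thm:lower}(b) has at most $Cn$ evolving coordinates for an absolute constant $C$. Take the largest $n$ with $Cn\le N$ and $3\cdot2^n\le\log(1+\hat T)$. That system gives $K(N,\hat T)\ge2^{n/2}/(2C_2)$.
\end{proof}

The next statement is a counterpart of the structural threshold in~\cite[Corollary 6.5]{BG} that does not refer to the trajectory.

\begin{corollary}[Exponential timescale separation]\label{cor:threshold}
Consider unforced systems with at most $N$ evolving coordinates and any set of frozen maps, with $\|x_0\|\le1$ and $\|\delta_0\|_F\le1$. Let $r_N$ be the supremum of the numbers $r$ for which $\beta/\alpha\le r$ guarantees $\sup_t\|\delta(t)-\delta_0\|_F\le\frac12$. Then $r_N=2^{-\Theta(N)}$ as $N\to\infty$.
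\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives $r_N\ge\frac14C_1^{-2N}$. Conversely, rescale the trajectory of Theorem~\ref{thm:lower}(a) by~\eqref{eq:scale} to the rates $\alpha=4^{n-1}$ and $\beta=C_2^22^n$. For large $n$ we get $\|x_0\|\le1$, $\|\delta_0\|_F\le1$ and $\beta/\alpha=4C_2^22^{-n}$. The displacement is at least $1$ for all $t\ge T$.
\end{proof}

By contrast, in a fully adaptive system with $\|\delta_0\|_F\le1$, a ratio $\beta/\alpha\ge16$ keeps opinions within $\frac12$ of their initial values on every network. Table~\ref{tab:summary} compares the two regimes.

\begin{table}[ht]
\centering
\caption{Stagnation guaranteed by the initial data.}\label{tab:summary}
\begin{tabular}{lcc}
\toprule
&\textbf{Fast structure}&\textbf{Fast opinions}\\
\midrule
Hypothesis&fully adaptive&unforced\\
Slow variable&$x$&$\delta$\\
Scale of displacement&$\sqrt{\alpha/\beta}\,\|\delta_0\|_F$&$\sqrt{\beta/\alpha}\,\|x_0\|$\\
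Best constant over all time&between $1$ and $2$&$2^{\Theta(N)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Opinions and restriction maps enter the discrepancy in the same bilinear way, and their stagnation bounds look alike when written with effective spectral gaps. Once the gaps are removed, the symmetry fails, even for the unconstrained dynamics. Fast adaptation of all maps protects beliefs uniformly in the size of the network. Fast adaptation of beliefs protects the maps of an unforced system with a constant that is exponential in the worst case. This loss appears only over very long periods, since the constant grows no faster than the square root of the logarithm of elapsed time.

Some questions remain. The bases of our two exponentials do not match. The construction uses two-dimensional stalks to form sums, and we do not know the answer when every stalk is scalar. The relays of Lemma~\ref{lem:relay} use very large maps, so our proof of Corollary~\ref{cor:threshold}, where $\|\delta_0\|_F\le1$, needs frozen maps. It is open whether a polynomial separation of rates suffices for fully adaptive unforced systems when both initial norms are at most one.

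\appendix

\section{Slow Variation of Algebraic Functions}\label{app:algebraic}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
The graph of $\varphi$ has empty interior. It therefore lies in the zero set of the product $P$ of the nonzero polynomials describing it. With $D=d^2$, write
\[
P(s,\varphi)=\sum_{j=0}^Dp_j(\varphi)s^j,\qquad\deg p_j\le D.
\]
The function $\varphi$ is piecewise $C^1$, and it takes all but finitely many values at most $D$ times. By change of variables,
\begin{equation}\label{eq:indicatrix}
\int_{\{\varphi\in A\}}|\varphi'|\,ds\le D\,|A|
\end{equation}
for every measurable $A\subseteq\R$. This proves the first bound.

Now let $A$ be the set of real numbers within $4D\mu$ of the real part of a complex root of some nonzero $p_j$. It is a union of at most $D(D+1)$ intervals of length $8D\mu$. By~\eqref{eq:indicatrix}, the set $\{\varphi\in A\}$ contributes at most $d^{O(1)}\mu$ to the second integral. Outside $A$, each nonzero $p_j$ has no zeros and satisfies $|p_j'/p_j|\le1/(4\mu)$.

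By (Q2), the set where $\varphi$ is differentiable, $s|\varphi'|\le\mu$ and $\varphi\notin A$ consists of $d^{O(1)}$ points and open intervals. On one such interval $I$, define
\[
\ell_j=\log|p_j(\varphi(s))s^j|
\]
for each nonzero $p_j$. Its derivative with respect to $\log s$ is within $\frac14$ of $j$. Thus, for $j>k$, the difference $\ell_j-\ell_k$ increases with slope at least $\frac12$ in $\log s$.

The terms of $P(s,\varphi(s))$ sum to zero, so the two largest moduli differ by a factor of at most $D$. Every $s\in I$ therefore satisfies $|\ell_j-\ell_k|\le\log D$ for some pair $j>k$. Each pair accounts for a set of measure at most $4\log D$ with respect to $ds/s$. Consequently
\[
\int_I|\varphi'|\,ds\le\mu\int_I\frac{ds}s\le2(D+1)^2\mu\log D.
\]
Summing over the intervals proves the second bound.
\end{proof}

\section{A Singular Limit}\label{app:tikhonov}

We use the following special case of Tikhonov's theorem~\cite{Tikhonov}, and include its short proof.

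\begin{lemma}[Elimination of fast variables]\label{lem:tikhonov}
Let $F(\zeta,f,\epsilon)$ and $G(\zeta,f,\epsilon)$ be smooth near $\{\epsilon=0\}$, with
\[
G(\zeta,f,0)=-W(\zeta)f+b(\zeta).
\]
Let $\bar\zeta$ solve $\bar\zeta'=F(\bar\zeta,W(\bar\zeta)^{-1}b(\bar\zeta),0)$ on $[0,T]$, and suppose that $W$ is symmetric and positive definite near its image. Fix an integer $k\ge1$. For small $\epsilon>0$, the solution of
\[
\zeta'=F(\zeta,f,\epsilon),\qquad\epsilon^kf'=G(\zeta,f,\epsilon),\qquad\zeta(0)=\bar\zeta(0),\quad f(0)=0
\]
exists on $[0,T]$ and satisfies $\zeta-\bar\zeta=O(\epsilon)$ and $f=O(1)$ uniformly there.
\end{lemma}

\begin{proof}
Put $h=f-W(\zeta)^{-1}b(\zeta)$. Choose $r,\lambda>0$ such that $W\succeq\lambda I$ within distance $r$ of the image of $\bar\zeta$. As long as $\|\zeta-\bar\zeta\|\le r$ and $\|h\|\le\|h(0)\|+1$, we have $\epsilon^kh'=-W(\zeta)h+O(\epsilon)$. Hence
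\[
\|h(t)\|\le\|h(0)\|e^{-\lambda t/\epsilon^k}+O(\epsilon),
\]
and $\int_0^t\|h\|=O(\epsilon)$. Since $\zeta'=F(\zeta,W^{-1}b,0)+O(\|h\|+\epsilon)$, Gr\"onwall's inequality gives $\zeta-\bar\zeta=O(\epsilon)$. For small $\epsilon$, neither of the two assumed bounds is reached, so the estimates hold on all of $[0,T]$.
\end{proof}

\end{document}
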